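# Recovering tensors of low multi-rank from limited coefficients in any orthonormal basis: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for tensor nuclear norm minimisation in an arbitrary orthonormal basis are stated in terms of the tubal rank, which is the largest rank of a Fourier slice. The number of degrees of freedom is governed instead by the sum $R$ of these ranks. We ask whether the number of coefficients can follow the degrees of freedom, as it does for Gaussian measurements. It cannot, and we determine the law that holds instead. For every real $n\times n\times n_3$ tensor, the number of coefficients needed in the least favourable basis is of order $nR+n\sqrt{n_3R}$. The upper bound uses coefficients chosen for the tensor. It has no coherence condition, logarithmic factor or restriction on the ranks. The square-root term is necessary even in bases of essentially minimal coherence. For fixed $n$ and $R=o(n_3)$, the number is $(1+o(1))\,n\sqrt{n_3R/2}$. Under a multi-rank coherence condition, uniform random sampling attains the same order up to logarithms.

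## 1 | INTRODUCTION

The tensor singular value decomposition (t-SVD) [1] turns an order-3 tensor into a block-diagonal matrix, with one block for each frequency along the third mode. The ranks of the blocks form the multi-rank, and their maximum is the tubal rank $r$. Minimising the tensor nuclear norm (TNN) recovers an incoherent $n\times n\times n_3$ tensor from $O(rnn_3\log^2(nn_3))$ random entries [2, 3]. Ma, Ai, Du, Fang and Mei [4] extended this to coefficients in any orthonormal basis satisfying coherence conditions, following the matrix theorem of Gross [5].

These bounds charge every frequency for the largest rank. That is wasteful for a static or periodic image sequence, in which most blocks vanish. If $R$ is the sum of the ranks, the tensor has between $nR$ and $2nR$ degrees of freedom. The method of [6] shows that $O(R(n+\log n_3))$ Gaussian measurements suffice. For sampled entries, Song, Ng and Zhang [7] obtained bounds in terms of $R$ under incoherence assumptions. This suggests a question about the setting of [4]: *in an arbitrary basis, is the number of coefficients also governed by $nR$?*

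We show that the correct order is $nR+n\sqrt{n_3R}$. In terms of the average rank $\bar r=R/n_3$, this is
$$
nn_3\max\{\bar r,\sqrt{\bar r}\}.
$$
The second regime has no counterpart for matrices, since a nonzero matrix has rank at least one. In this regime a basis of nearly minimal coherence can be polynomially worse than Gaussian measurements, however its coefficients are chosen. We also find the exact leading constant when the slice size is fixed.

For the matching upper bound, the sampling set depends on the tensor. The closest results of this kind concern matrix entries. Chen et al. [8] recover any rank-$r$ matrix from $O(rn\log^2n)$ entries sampled by leverage scores, and Hariri [9] reduces this to $O(rn\log n)$. A single logarithm is also now known for uniform sampling of incoherent matrices [10, 11]. Our selection uses more information than leverage scores. It gives $O(rnn_3)$ coefficients for every rank, every tube length and every basis.

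Removing a logarithm by barrier-guided selection goes back to Batson, Spielman and Srivastava [12]. Self-concordant barriers [13] have been used to sparsify sums of elements of a cone by Saunderson, and, with exact linear constraints, by Liu and by Friedland; see [14] and the references there. A basis expansion has signed terms that cancel, so we use a different argument, in which the barrier is combined with Gaussian smoothing.

Section 2 fixes the notation and Section 3 states the results. Section 4 proves the upper bounds, Section 5 constructs the extremal bases, and Section 6 concludes. Random sampling is treated in the Appendix.

## 2 | BRIEF OVERVIEW OF t-SVD

### 2.1 | Notations and preliminaries

Tensors are real, have size $n_1\times n_2\times n_3$, and carry the Euclidean inner product. We put
$$
N=n_1n_2n_3,\qquad n=\max\{n_1,n_2\}.
$$
The letter $C$ denotes absolute constants.

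Let $\hat X_k$, for $k$ modulo $n_3$, be the frontal slices of the *unitary* discrete Fourier transform of $X$ along the third mode. Real tensors correspond exactly to families in which $\hat X_{-k}$ is the complex conjugate of $\hat X_k$. A frequency with $k\equiv-k$ is called *real*; there are at most two.

Let $\bar X$ be the block-diagonal matrix with blocks $\hat X_k$. Then $\|X\|_F=\|\bar X\|_F$. The spectral norm $\|X\|=\|\bar X\|$ and the norm $\|X\|_{\rm TNN}=\|\bar X\|_*$ are dual to each other. Other normalisations of the transform give the same minimisers below.

For an orthonormal basis $W=\{W_a\}_{a=1}^N$, Parseval's identity gives
$$
\sum_a|(\hat W_a)_k(i,j)|^2=1,\qquad \sum_a\bar W_a\bar W_a^H=n_2I,\qquad \sum_a\bar W_a^H\bar W_a=n_1I. \tag{1}
$$
For an index set $\Omega$, let $S_\Omega=\operatorname{span}\{W_a:a\in\Omega\}$, and let $Q_\Omega$ be the orthogonal projection onto $S_\Omega^\perp$.

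### 2.2 | Multi-rank and tangent space

Fix a nonzero tensor $M$, with compact singular value decompositions $\hat M_k=U_k\Sigma_kV_k^H$.

**Definition 1** (Ranks). The multi-rank of $M$ is the list $r_k=\operatorname{rank}\hat M_k$. The tubal rank is $r=\max_kr_k$, and the total rank is $R=\sum_kr_k$.

**Definition 2** (Sign tensor and tangent space). The sign tensor $E$ is given by $\hat E_k=U_kV_k^H$. The tangent space $T$ is the orthogonal complement of
$$
T^\perp=\{Z:\ U_k^H\hat Z_k=0,\ \hat Z_kV_k=0\text{ for all }k\}.
$$

We have $E\in T$ and $\|E\|_F^2=R$. The dimension $d=\dim T=\sum_kr_k(n_1+n_2-r_k)$ satisfies $nR\le d\le2nR$. The projection $P_{T^\perp}$ does not increase the spectral norm. The subdifferential of the TNN is [15]
$$
\partial\|M\|_{\rm TNN}=\{E+Z:\ Z\in T^\perp,\ \|Z\|\le1\}. \tag{2}
$$

Throughout, $G$ is a standard Gaussian tensor. Let $G_\lambda\in T^\perp$ be obtained from $P_{T^\perp}G$ by replacing each singular value $\sigma$ of each Fourier slice by $\min\{\sigma,\lambda\}$.

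**Fact 1.** If $\lambda=3\sqrt n+t$ with $t\ge0$, then $\mathbb E\|P_{T^\perp}G-G_\lambda\|_F^2\le2Ne^{-t^2/2}$.

*Proof.* Each $\hat G_k$ is a standard real or complex Gaussian matrix. Its spectral norm has mean at most $3\sqrt n$ and is a 1-Lipschitz function of $G$. By Gaussian concentration [16],
$$
\mathbb E(\|\hat G_k\|-\lambda)_+^2\le\int_0^\infty2xe^{-(t+x)^2/2}\,dx\le2e^{-t^2/2}.
$$
Projection does not increase the norm of a slice, and there are at most $N$ singular values. ∎

## 3 | THEOREMS AND METHOD

We say that $\Omega$ *recovers* $M$ if $M$ is the unique solution of
$$
\min_X\|X\|_{\rm TNN}\quad\text{subject to}\quad\langle W_a,X\rangle=\langle W_a,M\rangle\quad(a\in\Omega). \tag{3}
$$
Let $m(M,W)$ be the smallest size of such a set. Let $m^*(M)$ be the maximum of $m(M,W)$ over all orthonormal bases.

**Definition 3** (Multi-rank coherence). The coherence of $M$ in the basis $W$ is the least $\mu$ such that
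$$
\max_a\|P_TW_a\|_F^2\le\mu\frac dN,\qquad\max_a\langle W_a,E\rangle^2\le\mu\frac RN .
$$

Averaging over $a$ shows that $\mu\ge1$. For square slices of equal rank, these are conditions (12) and (13) of [4], up to a factor of two.

**Theorem 1.** *For all sizes and every nonzero tensor $M$,*
$$
\tfrac15\big(nR+\sqrt{NR}\big)\le m^*(M)\le C\big(nR+\sqrt{NR}\big).
$$
*If $d\le N/4$, there is a basis with $\mu\le2$ and $m(M,W)\ge\frac14\sqrt{NR}$.*

**Theorem 2.** *Fix $n_1$ and $n_2$. For every sequence of nonzero tensors with $R/n_3\to0$,*
$$
m^*(M)=(1+o(1))\sqrt{NR/2}.
$$
*The lower bound is attained by bases with $\mu=1+o(1)$.*

**Theorem 3.** *Let $M$ have coherence $\mu$ in the basis $W$. Put each index in $\Omega$ independently with probability $p$. If*
$$
pN\ge C\big(\mu nR+\sqrt{\mu NR}\big)\log^2(2N),
$$
*then $\Omega$ recovers $M$ with probability at least $1-1/N$.*

Since $R\le rn_3$, Theorem 1 shows that every tensor of tubal rank $r$ is recovered from $Crnn_3$ of its coefficients in any basis. When all ranks are equal, Theorem 3 has the order given in [4]. By Theorem 1, its square-root term cannot be deleted. Thus the statement obtained by simply replacing $rn_3$ with $R$ in that guarantee is false.

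For comparison, the number of Gaussian measurements needed is controlled by
$$
\delta(M)=\inf_{\tau>0}\mathbb E\operatorname{dist}^2\big(G,\tau\,\partial\|M\|_{\rm TNN}\big);
$$
see [6]. Fact 1 with $\tau=\lambda=3\sqrt n+\sqrt{2\log N}$ gives
$$
\delta(M)\le d+\tau^2R+2=O(R(n+\log n_3)).
$$
For example, $n_3$ identical rank-one frames of size $n\times n$ have $R=1$. They need $O(n+\log n_3)$ Gaussian measurements. In the basis of Theorem 2 they need about $n\sqrt{n_3/2}$ coefficients.

All proofs use the standard certificate criterion. Call $\Omega$ *injective on $T$* if $T\cap S_\Omega^\perp=\{0\}$.

**Fact 2.** If $\Omega$ recovers $M$, then $S_\Omega$ contains a tensor $E+Z$ with $Z\in T^\perp$ and $\|Z\|\le1$. Conversely, if it contains such a tensor with $\|Z\|<1$, and $\Omega$ is injective on $T$, then $\Omega$ recovers $M$.

*Proof.* The first statement is the optimality condition for (3). For the second, (2) shows that every $H\in S_\Omega^\perp$ satisfies
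$$
\|M+H\|_{\rm TNN}\ge\|M\|_{\rm TNN}+(1-\|Z\|)\|P_{T^\perp}H\|_{\rm TNN}.
$$
By injectivity, the last term is positive unless $H=0$. ∎

To construct a sparse certificate, we add Gaussian noise to the target and then lower the noise level to zero. We show that, at every level, either lowering the noise does not increase a certain potential, or one more coefficient decreases it by a constant. The potential is nonnegative, so its initial value bounds the number of coefficients.

## 4 | PROOF OF THE UPPER BOUNDS

Both upper bounds rest on the following approximation result.

**Proposition 1.** *For every orthonormal basis and every tensor $X$, there are a set $\Omega$, injective on $T$, and a tensor $Y\in S_\Omega$ such that*
$$
Y-X\in T^\perp,\qquad\|Y-X\|<1, \tag{4}
$$
*and $|\Omega|\le C\big(d+n\|X\|_F^2+\sqrt N\,\|X\|_F\big)$.*

With $X=E$, Proposition 1 and Fact 2 give the upper bound in Theorem 1.

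To prove the proposition, let $\mathcal B=\{Z\in T^\perp:\|Z\|<1\}$ and
$$
\phi(Z)=-\log\det(I-\bar Z^H\bar Z)\ge0 .
$$
The sublevel sets of $\phi$ in $\mathcal B$ are compact. Fix $X$ and $0<\kappa\le1$. For $\tau>0$ define
$$
f_{\Omega,\tau}(G)=\min_{Z\in\mathcal B}\Big\{\tfrac12\|Q_\Omega(G+\tau X-\tau Z)\|_F^2+\kappa^{-2}\phi(Z)\Big\}, \tag{5}
$$
and put $F_\Omega(\tau)=\mathbb Ef_{\Omega,\tau}(G)$. Adding an index amounts to minimising along a line:
$$
f_{\Omega\cup\{a\},\tau}(G)=\inf_{t\in\mathbb R}f_{\Omega,\tau}(G+tW_a). \tag{6}
$$

**Lemma 1.** *The function $f=f_{\Omega,\tau}$ is smooth, $0\preceq\nabla^2f\preceq I$, and for all directions $v,w$,*
$$
|f'''[v,v,w]|\le2\kappa\,f''[v,v]\,f''[w,w]^{1/2}. \tag{7}
$$

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. If $f=f_{\Omega,\tau}$ and $\mathbb E(f'[W_a])^2>\mathbb Ef''[W_a,W_a]$, then*
$$
F_\Omega(\tau)-F_{\Omega\cup\{a\}}(\tau)>\tfrac12(1-C_0\kappa).
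$$

**Lemma 3.** *Let $\kappa\le1/(2C_0)$ and $\tau_0>0$. There are a set $\Omega$, injective on $T$, and $Y\in S_\Omega$ satisfying (4), with*
$$
|\Omega|\le\frac{2F_\emptyset(\tau_0)}{1-C_0\kappa}.
$$

### 4.1 | Proof of Proposition 1

Take $\kappa=1/(2C_0)$ and $\tau\ge12\sqrt n$. In (5), use the trial point $Z=G_{\tau/2}/\tau$. Since $\|Z\|\le\frac12$,
$$
\mathbb E\phi(Z)\le\tfrac43\mathbb E\|Z\|_F^2\le\frac{4N}{3\tau^2}.
$$
The tensor $G-\tau Z=P_TG+(P_{T^\perp}G-G_{\tau/2})$ is odd in $G$, so it has mean zero. Also $\tau/2-3\sqrt n\ge\tau/4$. By Fact 1,
$$
\mathbb E\|G+\tau X-\tau Z\|_F^2\le\tau^2\|X\|_F^2+d+2Ne^{-\tau^2/32}.
$$
Therefore
$$
2F_\emptyset(\tau)\le d+\tau^2\|X\|_F^2+CN/\tau^2 .
$$
Choose $\tau^2=144n+\sqrt N/\|X\|_F$, or take $\tau$ large if $X=0$, and apply Lemma 3. ∎

### 4.2 | Proof of Lemma 1

This is the stability of self-concordance under partial minimisation [13]. We give the calculation. Write $\phi(Z)=-\log\det A(Z)$, where
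$$
A(Z)=\begin{pmatrix}I&\bar Z\\ \bar Z^H&I\end{pmatrix}.
$$
For a direction $v\in T^\perp$, put $\tilde v=A(Z)^{-1/2}(A(v)-I)A(Z)^{-1/2}$. Then
$$
\phi''[v,v]=\|\tilde v\|_F^2,\qquad|\phi'''[v,v,w]|=2|\operatorname{tr}(\tilde v^2\tilde w)|\le2\|\tilde v\|_F^2\|\tilde w\|_F .
$$

Let $\Psi(G,Z)$ be the expression in braces in (5). It is a convex quadratic plus $\kappa^{-2}\phi$, so it satisfies (7) jointly in $(G,Z)$. Its Hessian in $Z$ is positive definite. Hence the minimiser $Z(G)$ is unique, and it is smooth by the implicit function theorem.

Put $\xi_v=(v,Z'(G)v)$. Differentiating the stationarity equation gives $\Psi''[\xi_v,(0,\zeta)]=0$ for all $\zeta\in T^\perp$. It follows that
$$
f''[v,v]=\Psi''[\xi_v,\xi_v]=\min_\zeta\Psi''[(v,\zeta),(v,\zeta)]\in[0,\|v\|_F^2],
$$
and that $f'''[v,v,w]=\Psi'''[\xi_v,\xi_v,\xi_w]$. This proves (7). ∎

### 4.3 | Proof of Lemma 2

Put $x=f'[W_a]$ and $J=f''[W_a,W_a]$, regarded as functions of $G$. Lemma 1 gives
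$$
\|\nabla x\|_F^2\le J,\qquad\|\nabla J\|_F\le2\kappa J. \tag{8}
$$
So $J$ is either identically zero or everywhere positive. In the first case, $f$ is affine and nonnegative along every line parallel to $W_a$. Then $x\equiv0$, contrary to the hypothesis. Hence $J>0$.

Define
$$
\lambda=x/\sqrt J,\qquad u=\kappa^{-1}\log(1+\kappa|\lambda|).
$$
By (8), $\|\nabla\lambda\|_F\le1+\kappa|\lambda|$, so $u$ is 1-Lipschitz. Also by (8), we can write $J=J_0e^{2\kappa h}$, where $J_0>0$ is a constant and $h$ is 1-Lipschitz with $\mathbb Eh=0$.

We first bound the decrease in (6) for fixed $G$. Let
$$
\psi(t)=f\big(G-t\operatorname{sgn}(x)W_a/\sqrt J\big),
$$
with either sign if $x=0$. Then $\psi'(0)=-|\lambda|$ and $\psi''(0)=1$. By (7), the function $(\psi'')^{-1/2}$ is $\kappa$-Lipschitz. Thus $\psi''(t)\le(1-\kappa t)^{-2}$ for $0\le t<1/\kappa$. Integrating twice and taking $t=|\lambda|/(1+\kappa|\lambda|)$ gives
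$$
\psi(0)-\inf\psi\ \ge\ \frac{\kappa|\lambda|-\log(1+\kappa|\lambda|)}{\kappa^2}=\frac{e^{\kappa u}-1-\kappa u}{\kappa^2}\ \ge\ \frac{u^2}2 .
$$

It remains to show that $\mathbb Eu^2>1-C_0\kappa$. We may assume $\mathbb Eu^2\le1$. We have $|\lambda|\le ue^{\kappa u}$, and $\mathbb EJ\ge J_0$ by Jensen's inequality. The hypothesis $\mathbb E[J\lambda^2]>\mathbb EJ$ therefore yields
$$
1<\mathbb E\big[u^2e^{2\kappa(h+u)}\big]\le\mathbb Eu^2+2\kappa\,\mathbb E\big[u^2|h+u|e^{2|h+u|}\big].
$$
Both $u$ and $h$ are 1-Lipschitz, with means in $[0,1]$. By Gaussian concentration, the last expectation is at most an absolute constant. ∎

### 4.4 | Proof of Lemma 3

Put $c=(1-C_0\kappa)/2$ and
$$
\Phi(\tau)=\min_\Omega\{F_\Omega(\tau)+c|\Omega|\}.
$$

We first show that $\Phi$ is nonincreasing. At the minimiser $Z$ in (5), we have $\nabla f=Q_\Omega(G+\tau X-\tau Z)$ and
$$
\tau\,\partial_\tau f=\langle\nabla f,\tau X-\tau Z\rangle=\|\nabla f\|_F^2-\langle\nabla f,G\rangle .
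$$
Since $\mathcal B$ is bounded, $\nabla f$ grows at most linearly in $G$, locally uniformly in $\tau$. We may thus differentiate under the expectation and apply Gaussian integration by parts:
$$
\tau F_\Omega'(\tau)=\sum_a\Big(\mathbb E(f'[W_a])^2-\mathbb Ef''[W_a,W_a]\Big). \tag{9}
$$
Suppose that $\Omega$ attains $\Phi(\tau)$. If a term of (9) were positive, Lemma 2 would show that $\Omega\cup\{a\}$ gives a smaller value. Hence $F_\Omega'(\tau)\le0$. The continuous function $\Phi$ therefore has nonpositive upper right derivative everywhere, so it is nonincreasing.

There are finitely many index sets, so one set $\Omega$ attains $\Phi(\tau_j)$ along a sequence $\tau_0\le\tau_j\to\infty$. For this set,
$$
F_\Omega(\tau_j)+c|\Omega|\le F_\emptyset(\tau_0). \tag{10}
$$
By Fatou's lemma, there is a fixed $G$ for which $f_{\Omega,\tau_j}(G)$ is bounded along a subsequence. The corresponding minimisers $Z_j$ lie in a compact subset of $\mathcal B$, and $\|Q_\Omega(X-Z_j)\|_F=O(1/\tau_j)$. A limit point $Z\in\mathcal B$ gives $Y=X-Z\in S_\Omega$, which satisfies (4).

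Finally, let $K=T\cap S_\Omega^\perp$. Projecting the residual in (5) onto $K$ gives
$$
F_\Omega(\tau_j)\ge\tfrac12\mathbb E\|P_K(G+\tau_jX)\|_F^2\ge c\dim K .
$$
By (10), $|\Omega|+\dim K\le F_\emptyset(\tau_0)/c$. Adding $\dim K$ suitable indices makes $\Omega$ injective on $T$. ∎

**Remark 1.** Lemma 3 also compares $m^*$ with $\delta(M)$. In the definition of $\delta(M)$, replace $\tau$ by $\tau/(1-\kappa)$ and the optimal $Z$ by $(1-\kappa)Z$. The expected squared distance grows by a factor of at most $(1-\kappa)^{-2}$, and $\phi((1-\kappa)Z)\le nn_3\log(1/\kappa)$. Hence, for small $\kappa$,
$$
m^*(M)\le(1+C\kappa)\,\delta(M)+C\kappa^{-2}\log(1/\kappa)\,nn_3 .
$$
Since $\delta(M)\ge nR$, the loss against the Gaussian bound disappears as soon as $R/n_3\to\infty$.

### 4.5 | Proof of the upper bound in Theorem 2

We round the coefficients of $E$ with steps of size almost $\sqrt2$, and repair the error with Proposition 1. The rounding probabilities combine the $\ell_2$ and $\ell_1$ rules of matrix sparsification [17, 18]. We modify them so that no slice receives two large contributions.

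Fix $0<\varepsilon<1/6$ and put
$$
q=n_1n_2,\quad\rho=\sqrt{R/N},\quad t=\sqrt2(1-3\varepsilon),\quad\eta=\frac{\varepsilon}{6\sqrt{2q}},\quad\theta=\frac{\varepsilon\eta}q .
$$
Then $\rho\to0$. Implied constants may depend on $n_1,n_2$ and $\varepsilon$, but not on the basis or the tensor.

Call an index $a$ *heavy at $k$* if $\|(\hat W_a)_k\|_F>\eta$. Call two indices *neighbours* if they are heavy at a common frequency. An index is heavy at no more than $\eta^{-2}$ frequencies. By (1), each frequency has at most $q\eta^{-2}$ heavy indices. So each index has $O(1)$ neighbours.

**Rounding.** Let $e_a=\langle W_a,E\rangle$. We define $y_a$ and $\xi_a=y_a-e_a$ successively for $a=1,\dots,N$. Call an index *active* if $|\xi_a|>\theta$. Put $s_a=\theta$ if an earlier neighbour of $a$ is active, and $s_a=t$ otherwise. With conditional probability
$$
p_a=\min\{1,\ |e_a|/s_a+\varepsilon e_a^2/\rho\},
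$$
set $y_a=e_a/p_a$. Otherwise set $y_a=0$. The $\xi_a$ are martingale differences, and
$$
|\xi_a|\le s_a,\qquad\mathbb E[\xi_a^2\mid\text{past}]\le\rho/\varepsilon. \tag{11}
$$
Each index is therefore active with probability $O(\rho)$, and so $\mathbb P(s_a=\theta)=O(\rho)$. Since $\sum_a|e_a|\le\sqrt{NR}$ and $R/\rho=\sqrt{NR}$,
$$
\mathbb E\,\#\{a:y_a\ne0\}\le\big(t^{-1}+\varepsilon+O(\rho)\big)\sqrt{NR}. \tag{12}
$$

**The error in one slice.** Let $\Xi=\sum_a\xi_aW_a$. For a non-real frequency $k$, write $\hat\Xi_k=H_k+L_k$, where $H_k$ is the contribution of the indices that are heavy at $k$. At most one of these indices is active.

The slices of $W_a$ at $k$ and $-k$ have equal Frobenius norms, so $\|(\hat W_a)_k\|\le1/\sqrt2$. By (1), the Frobenius norms of the heavy slices at $k$ sum to at most $q/\eta$. Hence, always,
$$
\|H_k\|\le t/\sqrt2+\theta q/\eta=1-2\varepsilon .
$$

Let $S$ be the real or imaginary part of an entry of $L_k$. It is a martingale sum with increments at most $b=2\eta$. By (1) and (11), its total conditional variance is at most $\rho/\varepsilon$. A centred variable bounded by $b$, with variance $\sigma^2$, has moment generating function at most $\exp(\sigma^2e^{|\lambda|b}/b^2)$. Applying this successively with $\lambda=b^{-1}\log(1/\rho)$ gives $\mathbb Ee^{\pm\lambda S}=O(1)$. Consequently,
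$$
\mathbb E(|S|-3b)_+^2\le2\lambda^{-2}e^{-3b\lambda}\,\mathbb Ee^{\lambda|S|}=O(\rho^3). \tag{13}
$$

Let $L_k'$ be obtained by clipping each of the $2q$ real coordinates of $L_k$ to $[-3b,3b]$. Then $\|L_k'\|_F\le\varepsilon$. Let $Z_1$ be the real tensor with slices $H_k+L_k'$ at non-real frequencies and zero at real frequencies. We have $\|Z_1\|\le1-\varepsilon$. Using (13) at non-real frequencies and (11) at real ones,
$$
\mathbb E\|\Xi-Z_1\|_F^2=O(n_3\rho^3+\rho)=O(R\rho).
$$
Also, $\mathbb E\|P_T\Xi\|_F^2\le d\rho/\varepsilon=O(R\rho)$ by (11).

**Repair.** The tensor $X=P_{T^\perp}Z_1-\Xi$ satisfies $\mathbb E\|X\|_F^2=O(R\rho)$. Apply Proposition 1 to $X/\varepsilon$ and rescale. We obtain a set $\Omega_2$, injective on $T$, whose span contains $X+Z_2$ with $Z_2\in T^\perp$ and $\|Z_2\|<\varepsilon$. Moreover,
$$
\mathbb E|\Omega_2|=O\big(R+\sqrt{NR\rho}\big)=o\big(\sqrt{NR}\big).
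$$
Now
$$
\sum_ay_aW_a+(X+Z_2)=E+P_{T^\perp}Z_1+Z_2,
$$
and $\|P_{T^\perp}Z_1+Z_2\|<1$. By Fact 2, the set $\{a:y_a\ne0\}\cup\Omega_2$ recovers $M$. By (12), some outcome has size at most $(t^{-1}+\varepsilon+o(1))\sqrt{NR}$. Letting $\varepsilon\to0$ finishes the proof. ∎

## 5 | EXTREMAL BASES

Choose an orthonormal basis $A_1,\dots,A_d$ of $T$ such that
$$
\langle A_j,E\rangle=\alpha:=\sqrt{R/d}\le1\quad\text{for every }j .
$$

Choose also an orthonormal basis $\{B_a\}$ of $T^\perp$ with $\|B_a\|_{\rm TNN}\le\sqrt2$, as follows. Let $u$ and $v$ run through orthonormal bases of the complements of the ranges of $U_k$ and $V_k$. At a real frequency, use the single real slice $uv^T$. At a conjugate pair of frequencies, use $uv^H/\sqrt2$ or $\mathrm i\,uv^H/\sqrt2$, together with its conjugate.

Suppose that $\Omega$ recovers $M$ in some basis. Let $Y=E+Z\in S_\Omega$ be given by Fact 2. Then
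$$
\langle Y,A_j\rangle=\alpha,\qquad z_a:=\langle Y,B_a\rangle\in[-\sqrt2,\sqrt2].
$$
Every basis element that is not orthogonal to $Y$ must be sampled. In the basis $\{A_j\}\cup\{B_a\}$, this already gives
$$
m^*(M)\ge d. \tag{14}
$$

We next describe how to *spread* a basis element $A$ over $\ell$ other elements $B_1,\dots,B_\ell$. Put $w=\ell^{-1/2}\sum_aB_a$ and apply the reflection that exchanges $A$ and $w$. It replaces these $\ell+1$ elements by the orthonormal family
$$
w,\qquad W_a=B_a+\frac{A-w}{\sqrt\ell}\quad(1\le a\le\ell).
$$
The coefficients $y_a=\langle Y,W_a\rangle$ satisfy
$$
y_a=z_a+\frac{\langle Y,A\rangle-\langle Y,w\rangle}{\sqrt\ell},\qquad\sum_ay_a=\sqrt\ell\,\langle Y,A\rangle. \tag{15}
$$
Suppose that some $W_b$ is not sampled. Then $y_b=0$, so $y_a=z_a-z_b$. Since also $|\langle Y,w\rangle|\le\sqrt{2\ell}$, we obtain
$$
|y_a|\le2\sqrt2\ \text{ for all }a,\qquad|\langle Y,A\rangle|\le2\sqrt{2\ell}. \tag{16}
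$$

### 5.1 | Proof of the lower bounds in Theorem 1

Let $d\le N/4$ and $\ell=\lfloor N/d\rfloor-1$, so that $N/2\le d\ell\le N-d$. Spread each $A_j$ over its own group of $\ell$ elements $B_a$. The projection of each new basis element onto $T$ is either zero or some $A_j/\sqrt\ell$. Hence $\mu=N/(d\ell)\le2$.

In each group, either all $\ell$ elements $W_a$ are sampled, or (15) and (16) show that at least $\alpha\sqrt{\ell/8}$ are. Since $\ell\ge\alpha\sqrt{\ell/8}$,
$$
|\Omega|\ge d\alpha\sqrt{\ell/8}=\sqrt{Rd\ell/8}\ge\tfrac14\sqrt{NR}.
$$
If $d>N/4$, the same lower bound for $m^*(M)$ follows from (14). In all cases,
$$
m^*(M)\ge\max\{nR,\tfrac14\sqrt{NR}\}\ge\tfrac15\big(nR+\sqrt{NR}\big).\qquad∎
$$

### 5.2 | Proof of the lower bound in Theorem 2

Now $\ell\to\infty$ and $d\ell=(1-o(1))N$. Write $\ell=\ell_1+\ell_2$ with $\ell_2=\lceil\sqrt\ell\rceil$. In each group, first spread $A_j$ over $\ell_1$ elements. Then spread the resulting element $w$ over the other $\ell_2$. The second step takes place inside $T^\perp$, so $\mu=N/(d\ell_1)=1+o(1)$.

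If all $\ell_2$ elements $W_a$ from the second step are sampled, the group contributes at least $\sqrt\ell\ge\alpha\sqrt{\ell/2}$ indices.

Otherwise, (16) applied to the second step gives $|\langle Y,w\rangle|\le2\sqrt{2\ell_2}=o(\sqrt{\ell_1})$. By (15), the coefficients from the first step then have modulus at most $\sqrt2+o(1)$, and their sum is $\alpha\sqrt{\ell_1}$. So at least $(1-o(1))\alpha\sqrt{\ell/2}$ of them are nonzero.

These estimates are uniform over the $d$ groups. Summing gives $|\Omega|\ge(1-o(1))\sqrt{NR/2}$. ∎

## 6 | CONCLUSION

We have determined how the multi-rank controls TNN recovery in an arbitrary orthonormal basis.

1. For every tensor, the least favourable basis requires $\Theta(nR+\sqrt{NR})$ coefficients. In particular, $O(rnn_3)$ chosen coefficients always suffice.
2. For slices of fixed size and $R=o(n_3)$, the number is $(1+o(1))\sqrt{NR/2}$. Coherence close to its minimum does not reduce it.
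3. At bounded coherence, uniform random sampling achieves the same order up to logarithmic factors.

The sets in the first two statements depend on the tensor, and we have not analysed the cost of computing them. The leading constant when $R/n_3$ tends to a positive limit remains open, as do the exact logarithmic factors in Theorem 3.

## APPENDIX | PROOF OF THEOREM 3

We follow the golfing scheme of Gross [5], as in [4], and keep the two terms of Bernstein's inequality separate. For sparse vectors, a related mixed term appears in the sufficient conditions of [20].

Let $L=\log(2N)$. We use the following form of Bernstein's inequality [19]. Take independent centred matrices $X_a$ of dimensions at most $N$. Suppose that $\|X_a\|\le b$, and that both $\|\sum\mathbb EX_aX_a^H\|$ and $\|\sum\mathbb EX_a^HX_a\|$ are at most $\sigma^2$. Then
$$
\Big\|\sum_aX_a\Big\|\le C\big(\sigma\sqrt L+bL\big)
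$$
except with probability $(2N)^{-6}$.

Put $t_0=\lceil\log_2(8N^2)\rceil$. Write $\Omega$ as a union of $t_0$ independent Bernoulli sets $\Omega_j$, each of rate $p'\ge p/t_0$. By the hypothesis, $p'N\ge C'(\mu d+\sqrt{\mu NR})L$, where $C'$ can be made as large as we wish. Define
$$
\mathcal R_jX=\frac1{p'}\sum_{a\in\Omega_j}\langle W_a,X\rangle W_a,\qquad|X|_\infty=\max_a|\langle W_a,X\rangle|,\qquad\gamma=\frac{\mu d}{p'N}.
$$
For fixed $D\in T$, each of the following estimates fails with probability at most $(2N)^{-5}$.

1. $\|P_T\mathcal R_jP_T-P_T\|_{\rm op}\le\frac12$. Here $b=\sigma^2=\gamma$.
2. $|D-P_T\mathcal R_jD|_\infty\le\frac12|D|_\infty$. Apply the scalar inequality to each of the $N$ coefficients, with $b=\gamma|D|_\infty$ and $\sigma^2=\gamma|D|_\infty^2$.
3. $\|\mathcal R_jD-D\|\le C|D|_\infty\big(\sqrt{nL/p'}+L/p'\big)\le\frac14|D|_\infty\sqrt{N/(\mu R)}$. Here $b=|D|_\infty/p'$, and $\sigma^2=n|D|_\infty^2/p'$ by (1).

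Set
$$
D_0=E,\qquad D_j=D_{j-1}-P_T\mathcal R_jD_{j-1},\qquad Y=\sum_{j=1}^{t_0}\mathcal R_jD_{j-1}.
$$
Each $D_{j-1}$ is independent of $\Omega_j$. So all $3t_0$ estimates hold with probability at least $1-1/N$. On this event,
$$
|D_j|_\infty\le2^{-j}\sqrt{\mu R/N},\qquad\|D_j\|_F\le2^{-j}\sqrt R,\qquad P_TY=E-D_{t_0},
$$
and
$$
\|P_{T^\perp}Y\|\le\sum_j\|\mathcal R_jD_{j-1}-D_{j-1}\|\le\tfrac12 .
$$

By the first estimate, $\Omega$ is injective on $T$, and $P_T\mathcal R_1P_T$ has an inverse on $T$ of norm at most 2. Add to $Y$ the tensor
$$
\mathcal R_1(P_T\mathcal R_1P_T)^{-1}D_{t_0}\in S_\Omega .
$$
Since $p'\ge1/N$, its Frobenius norm is at most $2^{1-t_0}N^{3/2}\le\frac14$. The sum has projection $E$ onto $T$, and its projection onto $T^\perp$ has spectral norm at most $\frac34$. Fact 2 completes the proof. ∎
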